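# Capacity of the Expansive Mechanism from One Exponential Moment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Valiant showed that a sparse random network of $n$ neurons and degree $d$, when given a layer of relay neurons, can acquire $dn$ composable associations, up to logarithmic factors. We give a short proof of the general theorem behind this result. Once the stored sets are fixed, the unwanted excitation at a neuron is exactly binomial, and its mean is bounded by a sum over the associations. Three applications of one elementary inequality then bound an exponential moment of this excitation. No exceptional events have to be excluded, and no degree or set of relays has to be shown to be of typical size. The argument covers the full parameter range of the original theorem, with a capacity constant four times larger and three provisos in place of eight. The same binomial law also gives the matching upper bound.**

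***Keywords*—neuroidal model; associations; storage capacity; random graphs**

## I. Introduction

An association $X\to Y$ is a subcircuit through which the firing of a set $X$ of neurons makes a set $Y$ fire, and little else. Each association learned strengthens some synapses, and eventually these carry activity to the wrong neurons. The capacity of a network measures how many associations it can learn before this happens.

Valiant [V17] studied capacity when associations must be composable, so that the target of one can be the trigger of another. With direct connections only, he found that capacity is at most $d^2$. His main result, Theorem 3 of [V17], is that the *Expansive Mechanism*, which passes activity through relay neurons, escapes this limit and reaches nearly $dn$.

The difficulty in that theorem is that different triggers activate dependent sets of relays. We avoid it by never examining those sets. When the triggers and targets are held fixed, different *relays* behave independently, however the triggers overlap. The graph can therefore be averaged out in one step.

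## II. Relations to Previous Work

The only earlier proof we know of is the one in [V17]. It controls five kinds of exceptional event: a large outdegree, a neuron lying in too many targets, too many shared relays of each of two types, and too many edges from shared relays to a neuron. It uses an estimate for intersections of random sets and the Chernoff bound for negatively correlated variables [PS97]. Here the single chain of inequalities (2) takes the place of all of this.

We retain several of Valiant's ideas. The easy half of the proof, that intended neurons fire, is his, and it already uses independence across relays. So is the distinction between a relay reached from a neuron common to two triggers and one reached from two different neurons.

The probabilistic devices are also familiar from nets without relays, which go back to [WBLH69]. Buckingham and Willshaw [BW92] condition on the number of targets containing a neuron. Gripon, Heusel, Löwe and Vermet [GHLV16, Theorem 4.1 and Corollary 4.2] bound binary weights by a sum over stored patterns and take a nested exponential moment. Löwe and Vermet [LV26] extend this to higher-order interactions. Our contribution is to reduce the relay network to a calculation of that kind, through inequality (1), and to choose an exponent that works throughout Valiant's range of parameters. The proofs below use no result from these papers.

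## III. Associations and the Expansive Mechanism

We use the model of [V17]. The parameters are positive integers $n,d,D,k,R,r,C$, with $d,D\le n$, with $R,r<n$, and with $C\ge2$, together with a second threshold $k'$ satisfying $1\le k'\le k$.

The random graph $G_{n,d,D}$ has a set $V$ of $n$ *basis* neurons and a further $n$ *relays*. Each edge from a basis neuron to a relay is present with probability $p=D/n$. Each edge from a relay to a basis neuron is present with probability $d/n$. All edges are independent.

Independently of the graph we draw *triggers* $X_1,\dots,X_C\subseteq V$ of size $R$ and *targets* $Y_1,\dots,Y_C\subseteq V$ of size $r$. In the *standard setting* these are uniform and independent. In the *composable setting* $R=r$, and any of the triggers may be designated in advance to equal a target instead of being drawn afresh. No target is used in this way twice.

A relay fires if any of its in-neighbors fires. Learning $X_s\to Y_s$ makes an existing edge $(u,y)$ *high* whenever $y\in Y_s$ and the relay $u$ has an edge from $X_s$. After all $C$ associations are learned, $X_i$ is said to *$t$-excite* $y$ if at least $t$ relays have both an edge from $X_i$ and a high edge to $y$.

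**Definition 1** The mechanism *has capacity $C$* if for every $i$:

(A) each $y\in Y_i$ is $k$-excited by $X_i$ with probability greater than $1-\frac1{2rC}$, and

(B) the expected number of $y\notin Y_i$ that are $k'$-excited by $X_i$ is less than $\frac12$.

In the composable setting this is required for every designation, including the empty one.

## IV. Relations Among the Parameters

We write
$$M=\frac{Cr}{n},\qquad a=dp,\qquad b=dp^2R^2=\frac{aDR^2}{n},\qquad \eta=\frac{k}{dpR}=\frac{kn}{RdD}.$$
Here $M$ is the expected number of targets containing a given neuron, and $a$ is the expected number of two-edge paths from one basis neuron to another. The quantity $b$ bounds the expected number of relays that feed a given neuron and are shared by two disjoint triggers. Thus the natural measure of interference is
$$Mb=\frac{CrR^2dD^2}{n^3}.$$
The ratio $\eta$ is Valiant's *expansive efficacy*.

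## V. Summary of Results

Under provisos stated in the theorems, we prove the following.

(I) *Capacity $C$ is achieved if $Mb\le k'/32$* (Theorem 1). This contains Valiant's Theorem 3 and its composable version (Corollary 1.1), and gives capacity $dn$ up to logarithmic factors (Corollary 1.2).

(II) *Capacity $C$ requires $Mb<256k'$* (Theorem 2). This contains his matching bound, Theorem 4 (Corollary 2.1).

The proof of (I) does not depend on (II). We do not revisit his results on networks without relays.

## VI. Some Elementary Inequalities

We use $e^x-1\le xe^x$ for $x\ge0$. For $0\le x\le1$ we also use $e^x-1\le 2x$, $\;1-e^{-x}\ge x/2$ and $1+x\ge 2^x$. The first proposition is standard.

**Proposition 1** *(i) Let $B$ be a random subset of a finite set $A$, with $\Pr[J\subseteq B]\le\rho^{|J|}$ for all $J\subseteq A$. Then for $z\geq 1$,*
$$\mathbb E\,z^{|B|}\le e^{(z-1)\rho|A|}.$$
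*In particular, a binomial variable $N$ satisfies $\mathbb E\,z^N\le e^{(z-1)\mathbb EN}$.*

*(ii) If $N$ is binomial with mean at least $\alpha t$, where $\alpha\ge1$ and $t>0$, then $\Pr[N<t]\le(\alpha e^{1-\alpha})^t$.*

**Proof** For (i), expand $z^{|B|}=\sum_{J\subseteq B}(z-1)^{|J|}$. The expectation is at most $(1+(z-1)\rho)^{|A|}\le e^{(z-1)\rho|A|}$. For (ii), Markov's inequality and the independence of the trials give $\Pr[N<t]\le\alpha^t\,\mathbb E\,\alpha^{-N}\le\alpha^te^{-(1-1/\alpha)\mathbb EN}$. ∎

**Proposition 2** *Fix $X,S\subseteq V$ and $y\in V$. The number of relays having an edge from $X$, an edge from $S$ and an edge to $y$ is binomial, with mean at most $dp|X\cap S|+dp^2|X||S|$.*

**Proof** Whether a relay is counted depends only on its own edges, so the $n$ relays are independent trials with a common success probability. A relay has an edge to $y$ with probability $d/n$. To be reached from both sets it needs either an edge from $X\cap S$, or edges from two distinct neurons $x\in X$ and $x'\in S$. By the union bound this has probability at most $p|X\cap S|+p^2|X||S|$. ∎

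## VII. Realizing Associations: Possibilities

**Theorem 1** *Let*
$$\theta=\min\Big\{1,\ \frac{\ln D}{a},\ \frac1{3b}\Big\}.$$
*Suppose that (a) $C<\frac1{2r}e^{k(\frac1{2\eta}-1)}(2\eta)^k$ and (b) $Mb\le k'/32$. Then the Expansive Mechanism has capacity $C$, in both the standard and the composable setting, provided that (i) $DR\le n$, (ii) $\eta\le\frac12$ and $(*)$ $\theta k'\ge4\ln(nC)$.*

**Proof** (A) Fix the triggers and targets, and let $y\in Y_i$. Every edge to $y$ from a relay reached from $X_i$ is high. The number of these edges is binomial, with mean
$$d\big(1-(1-p)^R\big)\ge d(1-e^{-pR})\ge \frac{dpR}{2}=\frac{k}{2\eta},$$
since $pR\le1$ by (i). By (ii) we may apply Proposition 1(ii) with $t=k$ and $\alpha=\frac1{2\eta}$. Condition (a) says exactly that the resulting bound is less than $\frac1{2rC}$.

(B) Fix only the index $i$ and a neuron $y\in V$. Define
$$Q=\{s\ne i: y\in Y_s\},\qquad S=\bigcup_{s\in Q}X_s,\qquad H_s=\big|X_s\cap(X_i\setminus\{y\})\big|.$$
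Let $N$ count the relays with an edge from $X_i$, an edge from $S$ and an edge to $y$. If $y\notin Y_i$, then $X_i$ $k'$-excites $y$ exactly when $N\ge k'$.

We have $|X_i\cap S|\le1+\sum_{s\in Q}H_s$ and $|S|\le R|Q|$. So by Proposition 2, given the triggers and targets, $N$ is binomial with mean at most
$$a+\sum_{s\in Q}(b+aH_s).\tag{1}$$
We claim that
$$\mathbb E(1+\theta)^N\ \le\ D\;\mathbb E\prod_{s\in Q}e^{\theta b+\theta aH_s}\ \le\ D\;\mathbb E\,e^{3\theta b|Q|}\ \le\ D\,e^{6\theta Mb}.\tag{2}$$
Each step is an application of Proposition 1(i).

*The first step averages over the graph.* Take $z=1+\theta$, and use (1) together with $e^{\theta a}\le D$.

*The second step averages over the other triggers.* Condition on $Q$ and $X_i$. Knowing $Q$ only specifies, separately for each target other than $Y_i$, whether it contains $y$, and distinct triggers are distinct draws. So in either setting the $X_s$ with $s\ne i$ remain independent, and their laws are invariant under permutations of $V\setminus\{y\}$. Hence a given $j$-element subset of $X_i\setminus\{y\}$ lies in $X_s$ with probability at most
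$$\binom Rj\Big/\binom{n-1}j\le\Big(\frac{2R}{n}\Big)^j.$$
Take $z=e^{\theta a}$, so that $z-1\le\theta ae^{\theta a}\le\theta aD$. The conditional expectation of $e^{\theta aH_s}$ is then at most $\exp(\theta aD\cdot2R^2/n)=e^{2\theta b}$.

*The third step averages over $Q$.* Its size is binomial with mean at most $M$. Take $z=e^{3\theta b}$, for which $z-1\le6\theta b$ because $3\theta b\le1$. This proves (2).

Now $1+\theta\ge2^\theta$, and $6Mb\le\frac3{16}k'$ by (b). Since $\ln2-\frac3{16}>\frac12$, Markov's inequality, $(*)$ and $D\le n$ give
$$\Pr[N\ge k']\le D\,e^{-(\ln 2-3/16)\theta k'}<D\,e^{-\theta k'/2}\le\frac1{nC^2}.$$
Summing over $y$ gives an expectation below $1/C^2<\frac12$, as (B) requires. ∎

Summing over $i$ as well shows that, with probability greater than $1-1/C$, no trigger $k'$-excites any neuron outside its target.

It remains to check that Valiant's hypotheses imply ours. We keep his numbering of the provisos. His $ck$ is our $k'$, and his provisos (iii), (v) and (viii) are not needed.

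**Corollary 1.1** (Theorem 3 and Corollary 3.2 of [V17]) *Suppose that (a) holds and that $C\le\frac{k'n^3}{128rR^2dD^2}$. Then the Expansive Mechanism has capacity $C$ in both settings, provided that (i) $DR\le n$, (ii) $\eta\le\frac12$, and*
$$\text{(iv) }\Big(\frac e4\Big)^{\frac{Cr}n}\le\frac1{10n},\qquad\text{(vi) }\Big(\frac eD\Big)^{\frac{2CrR^2D}{n^2}}\le\frac1{10nC},\qquad\text{(vii) }\Big(\frac e4\Big)^{\frac{k'}2}\le\frac1{10nC}.$$

**Proof** The bound on $C$ says that $k'\ge128Mb$, which gives (b). Put $L=\ln(nC)$ and note that $\ln(4/e)<\frac12$. We verify $(*)$ for each of the three terms defining $\theta$.

- By (vii), $k'\ge4L$.
- The exponent in (vi) is $2Mb/a$, so $2Mb(\ln D)/a\ge L$. Hence $k'(\ln D)/a\ge64L$.
- By (iv), $M\ge2\ln n$, so $L\le\ln(n^2M)\le2M$. Hence $k'/(3b)\ge128M/3\ge4L$. ∎

**Corollary 1.2** *Let $dD=n$ and $R=r=3k$, where $D\ge3$, $d\ge27k^2$, $k\ge22\ln n$ and $k'\ge12\ln n$. Then every capacity $C\le\frac{k'dn}{864k^3}$ is achieved in the composable setting.*

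**Proof** Here $a=1$, $b=9k^2/d\le\frac13$, $\theta=1$, $\eta=\frac13$ and $DR\le n/9$. The bound on $C$ is (b). It implies $2rC<n^2$, which gives $(*)$. It also gives (a), since $(2\sqrt e/3)^k>e^{k/11}\ge n^2$. ∎

Taking $d=D=n^{1/2}$, with $k$ and $k'$ large constant multiples of $\log n$, recovers Valiant's capacity of order $n^{3/2}/(\log n)^2$.

## VIII. Realizing Associations: Limitations

**Theorem 2** *Let $D\ge10$, $M\ge10$ and $DR\le n/2$. If the Expansive Mechanism has capacity $C$, then (a) $\eta<1$, and (b) $Mb<256k'$ whenever $k'\le k/16$.*

**Proof** We may assume the standard setting, since the composable setting includes it.

(A) The excitation $N$ at a neuron $y\in Y_i$ is binomial, with $n$ trials and success probability $\rho\le dpR/n\le\frac12$. Definition 1 requires $\Pr[N<k]<\frac1{2Mn}\le\frac1{20n}$. This forces $k<n$, since otherwise $\Pr[N<k]\ge1-\rho^n\ge\frac12$.

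Suppose that $\eta\ge1$, so that $\rho\le k/n$. Raising $\rho$ to $k/n$ can only decrease $\Pr[N<k]$. But then $k$ is the most likely of the $n+1$ values of $N$, and
$$\Pr[N=k-1]=\frac{n-k}{n-k+1}\Pr[N=k]\ge\frac1{2(n+1)}>\frac1{20n},$$
a contradiction.

(B) Suppose that $Mb\ge256k'$. Define $Q$, $S$ and $N$ as in part (B) of Theorem 1, and put
$$w=\frac{16k'}{dpR}\le\eta<1,\qquad m=\Big\lceil\frac{2w}{pR}\Big\rceil=\Big\lceil\frac{32k'}b\Big\rceil\le\frac M8+1.$$
Since $4e^{-3}<\frac15$, Proposition 1(ii) shows that a binomial variable of mean at least $4t$, where $t\ge1$, reaches $t$ with probability at least $\frac45$. We consider three events in succession.

First, $\mathbb E|Q|\ge M-1\ge4m$. So $|Q|\ge m$ with probability at least $\frac45$.

Second, fix such a $Q$ and select $m$ of its triggers. The sizes of their pairwise intersections have expected sum $\binom m2R^2/n$. By Markov's inequality this sum exceeds $mR/2$ with probability at most $(m-1)R/n\le2w/D\le\frac15$. Otherwise $|S|\ge mR/2\ge w/p$.

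Third, fix triggers and targets with $|S|\ge w/p$, and write $q=1-p$. A relay is reached from both $X_i$ and $S$ with probability
$$1-q^R-q^{|S|}+q^{|X_i\cup S|}\ \ge\ (1-q^R)(1-q^{|S|})\ \ge\ \frac{pR}2\cdot\frac w2.$$
So $N$ is binomial with mean at least $dpRw/4=4k'$, and $N\ge k'$ with probability at least $\frac45$.

Altogether $\Pr[N\ge k']\ge(\frac45)^3>\frac12$. As $N$ is independent of $Y_i$, the expectation in Definition 1(B) equals $(n-r)\Pr[N\ge k']>\frac12$, a contradiction. ∎

**Corollary 2.1** (Theorem 4 of [V17]) *Suppose that $(2/e)^{D/2}\le\frac1{12n}$, $(2/e)^{Cr/(2n)}\le\frac1{12n}$ and $CrDR\le2n^2$. Then capacity $C$ requires $\eta<1$ and, when $k'\le k/16$,*
$$C<\frac{16kn^3}{rR^2dD^2}\le\frac{16n^2}{DRr}\le\frac{16nd}{kr}\le16\Big(\frac dk\Big)^2\frac{RD}r.$$

**Proof** The first two hypotheses give $D,M\ge10$, and the third then gives $DR\le2n/M\le n/5$. Theorem 2 yields $\eta<1$ and $Mb<16k$, which is the first inequality. Each later term is the previous one divided by $\eta$. ∎

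Valiant's statement has five further provisos, and $128$ in place of $16$.

## IX. Conclusion

In the range covered by both theorems, the capacity of the Expansive Mechanism is determined to a constant factor by comparing the interference $Mb$ with the threshold $k'$. The relay layer enters the analysis only through the mean of a binomial distribution, so its degrees need not be concentrated. Corollary 1.2, for example, permits $D=3$, whereas proviso (iii) of [V17, Theorem 3] requires $D$ to grow at least logarithmically in $n$. We have not tried to close the gap between the constants $\frac1{32}$ and $256$.
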